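# Simple Recourse Programs with Estimated Demand: Minimax Regret and an Optimal Distribution Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex stochastic program with simple recourse is to be solved from $n$ independent observations of an $s$-dimensional demand with finite mean. Its tenders lie in a Euclidean ball of radius $R$. For unit recourse weights we show that, as $n$ and $s$ tend to infinity, the minimax expected regret of the hardest such program is asymptotic to $\frac14R\sqrt{s/n}$. If the marginal distributions are estimated without reference to the program and then inserted into it, the best possible constant is $\frac12$. In the worst case, the empirical distribution and kernel estimates therefore need four times as many observations as an optimal procedure. The constant $\frac14$ is attained by adding to the empirical distribution functions a small linear ramp, centred at the centre of the ball. The upper bounds are explicit and hold for all $n$, $s$ and positive weights, without density or independence assumptions on the components of the demand.

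## 1 Introduction

Gröwe and Römisch [6] model the dispatch of electric power as a stochastic program with simple recourse. They replace the marginal distribution functions of the demand by kernel estimates and justify this by a stability analysis. One of their two stated aims is to choose suitable estimators, and they find that kernel estimates converge about as fast as the empirical distribution function. Since rates do not distinguish between the candidates, we ask:

(1) Which estimate of the distribution functions gives the cheapest decisions in the worst case?

(2) How much is lost by estimating the demand first and looking at the program afterwards?

We answer both questions, with asymptotically exact constants, for programs with equal recourse weights and tenders in a ball of given radius, when the sample size and the number of demand components are large. Separating the two steps doubles the worst-case regret. The whole loss is recovered by an estimate that uses only the centre and the radius of the ball.

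Exact results are known for one component, the newsvendor problem. Besbes and Mouchtaki [3] determine the minimax relative regret and show that the empirical distribution attains the optimal asymptotic constant; see also [4], [10]. For smooth problems of fixed dimension, optimality properties of the empirical distribution are proved in [11], [16]. For general feasible sets, the global results that we know leave the constant open. Stochastic approximation gives the bound $RL/\sqrt n$ for $L$-Lipschitz convex losses [12], which corresponds to the constant $\frac12$ here, and the lower bounds of [1] concern the order of magnitude. For linear objectives and Gaussian data, Yang and Yuan [16, Proposition 2.1] place the minimax regret between $1-1/\sqrt2$ and $2$ times a Gaussian width divided by $\sqrt n$. Kernel smoothing of sample problems is studied in [2], [5].

Our ramp is essentially a Tikhonov term in the tenders. That device is well known (see [7], [14]). What is new is the sharp bound for it and the proof that no decision rule does better.

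Section 2 describes the model and states the main result. Section 3 contains an inequality for empirical distribution functions integrated up to a random limit. It yields the upper bounds in Section 4. The lower bounds are proved in Section 5, the main one by taking a random code as the set of tenders. Section 6 comments on the numerical treatment.

## 2 The model and its minimax regret

Consider the program

$$\varphi(\mu):=\min\{J_\mu(x):=g(x)+Q_\mu(Ax)\;:\;x\in C\},\tag{2.1}$$

$$Q_\mu(\chi):=\sum_{r=1}^s\int\big[q_r^+(z_r-\chi_r)^++q_r^-(\chi_r-z_r)^+\big]\,\mu(dz).$$

Here $g$ is a real-valued convex function on $\mathbb R^m$, the set $C\subset\mathbb R^m$ is nonempty, convex and compact, and $A$ is an $s\times m$ matrix. The vectors $\chi=Ax$ are the *tenders*. We assume throughout:

(A1) The *weights* $w_r:=q_r^++q_r^-$ are positive.

(A2) The demand distribution $\mu$ on $\mathbb R^s$ has a finite first moment.

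For nondecreasing functions $G=(G_1,\dots,G_s)$ put

$$J_G(x):=g(x)+\sum_{r=1}^s\int_0^{[Ax]_r}\big(w_rG_r(t)-q_r^+\big)\,dt.\tag{2.2}$$

If $F=(F_1,\dots,F_s)$ are the marginal distribution functions of $\mu$, then $J_F$ and $J_\mu$ differ by a constant.

We observe $n$ independent vectors with law $\mu$. A *rule* is a measurable map $\hat x$ from samples to $C$, and its *regret* is

$$\operatorname{Reg}(\hat x,\mu):=\mathrm E\,J_\mu(\hat x)-\varphi(\mu).$$

If $G$ is computed from the sample, a rule that minimizes $J_G$ over $C$ is a *plug-in rule* for $G$. All our bounds hold however ties are broken.

Let $\mathcal P(s,R)$ be the class of programs (2.1), with $m$ arbitrary, for which $q_r^+=q_r^-=\frac12$ and $A(C)$ lies in some Euclidean ball of radius $R$. Any program with equal weights takes this form after scaling the costs and moving a linear term into $g$.

An estimator that assigns $s$ distribution functions to each sample is called *blind* if it does not depend on $(g,C,A)$. It may depend on $n$, $s$ and $R$, but it does not know the centre of the ball. Examples are the empirical distribution functions, fitted normal laws, and kernel estimates with data-driven bandwidths. Define

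$$V(n,s):=\sup_{\mathcal P(s,R)}\ \inf_{\hat x}\ \sup_\mu\ \operatorname{Reg}(\hat x,\mu),\qquad V_0(n,s):=\inf_{G\text{ blind}}\ \sup_{\mathcal P(s,R)}\ \sup_\mu\ \operatorname{Reg}(\hat x_G,\mu),$$

where $\hat x_G$ is a plug-in rule for $G$. Finally, let

$$\sigma_n:=\Big(\frac1{4n}+\frac1{3n^2}\Big)^{1/2}.$$

**Theorem 2.1**

There is an absolute constant $K$ such that, for all $n,s\ge1$ and $R>0$,

$$\frac{1-Ks^{-1/4}}{4\sqrt{n+1}}\le\frac{V(n,s)}{R\sqrt s}\le\frac{\sigma_n}2,\qquad\qquad \frac{1-Ks^{-1/4}}{2(\sqrt n+1)}\le\frac{V_0(n,s)}{R\sqrt s}\le\sigma_n.$$

Hence $V\sim\frac14R\sqrt{s/n}$ and $V_0\sim\frac12R\sqrt{s/n}$ as $n,s\to\infty$, at any relative speed.

The theorem follows from Theorem 4.1, Proposition 4.2 and Theorems 5.1 and 5.2. For fixed $n$ and $s\to\infty$, the ratio of the two bounds for $V$ tends to a limit of at most $1+7/(6n)$.

## 3 An inequality for integrated empirical distribution functions

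Let $N$ be standard normal, let $U$ be uniform on $[-1,1]$ and independent of $N$, and put

$$\eta:=\frac N{2\sqrt n}+\frac Un.$$

This variable has mean $0$ and variance $\sigma_n^2$. We first show that it dominates every centred binomial frequency in the convex order.

**Lemma 3.1**

If $Y$ is binomial with parameters $n$ and $p$, then

$$\mathrm E\big(\pm(Y/n-p)-v\big)^+\le \mathrm E(\eta-v)^+\qquad(v\in\mathbb R).$$

**Proof**

Replacing $Y$ by $n-Y$, we need only treat the plus sign. Put $Z:=np+\frac12\sqrt n\,N$. We claim that

$$\mathrm E(Y-j)^+\le \mathrm E(Z-j)^+\quad\text{for all integers }j.\tag{3.1}$$

For $j\le0$ the left side is $np-j$, and for $j\ge n$ it is $0$, so (3.1) holds in these cases.

Let $1\le j\le n-1$ and let $\Theta$ have the Beta$(j,n-j)$ law. The derivative of the left side with respect to $p$ is $n\,\mathrm P(\mathrm{Bin}(n-1,p)\ge j)=n\,\mathrm P(\Theta\le p)$. Hence

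$$\mathrm E(Y-j)^+=n\,\mathrm E(p-\Theta)^+.$$

Integration by parts gives, for smooth $f$,

$$\mathrm E[(\Theta-j/n)f(\Theta)]=n^{-1}\mathrm E[\Theta(1-\Theta)f'(\Theta)].$$

We now use a standard interpolation (cf. [13]). Let $h$ be smooth and convex with bounded first and second derivatives, and put $W_\alpha:=\sqrt\alpha\,(\Theta-j/n)+\sqrt{1-\alpha}\,N/(2\sqrt n)$. The last identity and its Gaussian analogue yield

$$\frac d{d\alpha}\mathrm E\,h(W_\alpha)=\frac1{2n}\mathrm E\Big[\big(\Theta(1-\Theta)-\tfrac14\big)h''(W_\alpha)\Big]\le0\qquad(0<\alpha<1).$$

Thus $\mathrm Eh(W_1)\le \mathrm Eh(W_0)$. By uniform approximation this also holds for $h(y)=(p-j/n-y)^+$, which proves (3.1).

Now let $y=j+u$ with $j$ an integer and $0\le u<1$. Let $D$ be independent of $Z$ and take the values $u$ and $u-1$ with probabilities $1-u$ and $u$. Since $Y$ is integer-valued, (3.1) gives

$$\mathrm E(Y-y)^+=(1-u)\mathrm E(Y-j)^++u\,\mathrm E(Y-j-1)^+\le \mathrm E(Z+D-y)^+.$$

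For $u-1\le t\le u$ we have

$$\mathrm E(D-t)^+=(1-u)(u-t)\le\tfrac14(1-t)^2=\mathrm E(U-t)^+.$$

For all other $t$ we have $\mathrm E(D-t)^+=(-t)^+\le\mathrm E(U-t)^+$ by Jensen's inequality. Conditioning on $Z$, we obtain $\mathrm E(Y-y)^+\le\mathrm E(Z+U-y)^+$. Take $y=n(p+v)$ and divide by $n$. •

**Proposition 3.2**

Let $\mathcal F_n$ be the empirical distribution function of $n$ independent observations with an arbitrary distribution function $F$ on $\mathbb R$. Let $\tau$ be a bounded random variable, which may depend on the observations in any way. Then, for every $t_0\in\mathbb R$,

$$\mathrm E\int_{t_0}^\tau\big(F(t)-\mathcal F_n(t)\big)\,dt\le\sigma_n\sqrt{\operatorname{Var}\tau}.$$

**Proof**

Put $\xi(t):=F(t)-\mathcal F_n(t)$. Since $\mathrm E\xi(t)=0$, Fubini's theorem shows that the left side equals $\int\mathrm E[\xi(t)1_{\{\tau>t\}}]\,dt$.

The variable $\eta$ has a positive density, so there is a nondecreasing function $\tau'$ of $\eta$ with the same law as $\tau$. Fix $t$ with $\pi:=\mathrm P(\tau>t)\in(0,1)$, and choose $v$ with $\mathrm P(\eta>v)=\pi$. The events $\{\tau'>t\}$ and $\{\eta>v\}$ agree almost surely. By Lemma 3.1,

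$$\mathrm E[\xi(t)1_{\{\tau>t\}}]\le\mathrm E(\xi(t)-v)^++v\pi\le\mathrm E(\eta-v)^++v\pi=\mathrm E[\eta1_{\{\tau'>t\}}].$$

If $\pi\in\{0,1\}$, both outer terms vanish. Integrating over $t$ gives the upper bound $\operatorname{Cov}(\eta,\tau')\le\sigma_n\sqrt{\operatorname{Var}\tau}$. •

**Remark 3.3**

The constant cannot be smaller than $1/(2\sqrt n)$. To see this, take $F=\frac12$ on $[-1,1]$, $t_0=0$ and $\tau=\frac12-\mathcal F_n(0)$.

## 4 Ramp estimates and upper bounds

Let $\mathcal F_{n,r}$ be the empirical distribution function of the $r$-th component. Given a probability density $k$ with finite first moment and a nonrandom bandwidth $b\ge0$, the kernel estimate is

$$\hat F_r(t):=\int\mathcal F_{n,r}(t-bu)\,k(u)\,du.$$

The case $b=0$ means no smoothing. We measure the smoothing bias by a weighted form of the $L_1$-distance used in [6]:

$$\beta_r:=\int|F_r(t)-\mathrm E\hat F_r(t)|\,dt,\qquad\beta:=\sum_{r=1}^sw_r\beta_r.$$

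Since $\int|F_r(t)-F_r(t-h)|\,dt=|h|$, we always have $\beta_r\le b\int|u|k(u)\,du$. Applying Proposition 3.2 to $\tau-bu$ and $t_0-bu$ and integrating against $k$, we obtain

$$\mathrm E\int_{t_0}^\tau(F_r-\hat F_r)\,dt\le\sigma_n\sqrt{\operatorname{Var}\tau}+\beta_r.\tag{4.1}$$

For a nonrandom centre $c\in\mathbb R^s$ and nonrandom slopes $\kappa_r>0$, define the *ramp estimate*

$$G_r(t):=\min\Big\{1,\ \max\big\{0,\ \hat F_r(t)+\kappa_r(t-c_r)\big\}\Big\}.\tag{4.2}$$

It is a distribution function, and it is continuous if $b>0$.

**Theorem 4.1**

Let $\hat x$ be a plug-in rule for (4.2). Then, for every $\mu$ and every $x\in C$,

$$\mathrm E J_\mu(\hat x)-J_\mu(x)\le\frac14\sum_{r=1}^sw_r\Big(\frac{\sigma_n^2}{\kappa_r}+\kappa_r([Ax]_r-c_r)^2\Big)+\beta.\tag{4.3}$$

In particular, if some optimal tender lies within distance $R$ of $c$ and $\kappa_r=\sigma_n\|w\|/(Rw_r)$, then

$$\operatorname{Reg}(\hat x,\mu)\le\tfrac12\sigma_nR\|w\|+\beta.$$

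The same bounds hold if the truncation to $[0,1]$ is omitted in (4.2).

**Proof**

Write $\chi:=Ax$ and $\hat\chi:=A\hat x$. Let $p_r$ and $e_r$ be the limits of $G_r(t)$ and $\hat F_r(t)$ as $t$ approaches $\hat\chi_r$ from the side of $\chi_r$. If $\hat\chi_r=\chi_r$, either side will do.

Compare $J_G(\hat x)$ with $J_G(\hat x+\varepsilon(x-\hat x))$, use the convexity of $g$, and let $\varepsilon\downarrow0$. This gives

$$0\le g(x)-g(\hat x)+\sum_r(w_rp_r-q_r^+)(\chi_r-\hat\chi_r).$$

Together with (2.2) we get

$$J_\mu(\hat x)-J_\mu(x)\le\sum_rw_rD_r,\qquad D_r:=\int_{\chi_r}^{\hat\chi_r}(F_r(t)-p_r)\,dt.$$

Suppose that $D_r>0$. If $\hat\chi_r>\chi_r$, then $p_r<1$, and hence $p_r\ge e_r+\kappa_r(\hat\chi_r-c_r)$. If $\hat\chi_r<\chi_r$, then $p_r>0$, and the reverse inequality holds. Without truncation there is equality. In all cases,

$$D_r\le\int_{\chi_r}^{\hat\chi_r}(F_r(t)-e_r)\,dt-\kappa_r(\hat\chi_r-c_r)(\hat\chi_r-\chi_r).\tag{4.4}$$

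Since $\hat F_r$ is nondecreasing, the oriented integral does not decrease when $e_r$ is replaced by $\hat F_r(t)$.

Put $\tau_r:=\hat\chi_r$ if $D_r>0$, and $\tau_r:=\chi_r$ otherwise. For every sample we then have

$$D_r\le\int_{\chi_r}^{\tau_r}(F_r-\hat F_r)\,dt-\kappa_r(\tau_r-c_r)(\tau_r-\chi_r).$$

Let $v_r$ be the standard deviation of $\tau_r$. Then

$$\mathrm E[(\tau_r-c_r)(\tau_r-\chi_r)]=v_r^2+(\mathrm E\tau_r-c_r)(\mathrm E\tau_r-\chi_r)\ge v_r^2-\tfrac14(\chi_r-c_r)^2.$$

By (4.1),

$$\mathrm ED_r\le\sigma_nv_r-\kappa_rv_r^2+\tfrac14\kappa_r(\chi_r-c_r)^2+\beta_r.$$

The first two terms add up to at most $\sigma_n^2/(4\kappa_r)$, which proves (4.3). The second assertion follows by inserting the slopes. •

Without the ramp, the leading term of the bound doubles.

**Proposition 4.2**

If $A(C)$ lies in a ball of radius $R$ and $\hat x$ is a plug-in rule for $\hat F$, then $\operatorname{Reg}(\hat x,\mu)\le\sigma_nR\|w\|+\beta$.

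**Proof**

Let $x$ be optimal for $\mu$, and put $\chi:=Ax$, $\hat\chi:=A\hat x$. Since $J_{\hat F}(\hat x)\le J_{\hat F}(x)$, inequality (4.1) gives

$$\operatorname{Reg}(\hat x,\mu)\le\sum_rw_r\,\mathrm E\int_{\chi_r}^{\hat\chi_r}(F_r-\hat F_r)\,dt\le\sigma_n\|w\|\Big(\sum_r\operatorname{Var}\hat\chi_r\Big)^{1/2}+\beta.$$

The sum of the variances is at most $R^2$. •

**Remark 4.3**

The ramp preserves the fast rate in regular cases. Suppose that each $F_r$ has a density which is at least $\varepsilon_r>0$ on the $r$-th projection of $A(C)$. Put $h:=|\hat\chi_r-\chi_r|$ and $\Delta_r:=\|\hat F_r-F_r\|_\infty+\kappa_r|\chi_r-c_r|$. If $D_r>0$, then (4.4) gives

$$D_r\le\Delta_rh-\tfrac12\varepsilon_rh^2\le\Delta_r^2/(2\varepsilon_r).$$

For a fixed program and the slopes of Theorem 4.1, the regret is therefore $O(1/n)$ whenever $\mathrm E\|\hat F_r-F_r\|_\infty^2=O(1/n)$. By [6, Lemma 4.1] and the Dvoretzky–Kiefer–Wolfowitz inequality, this holds if $F_r$ has a bounded continuous second derivative, $k$ has mean zero and finite variance, and $b=O(n^{-1/4})$.

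## 5 Lower bounds

In this section $q_r^+=q_r^-=\frac12$. All constants in $O(\cdot)$ are absolute; in particular, they do not depend on $n$ or $s$.

For the first bound we take the vertices of the tender set from a random code. Its size just exceeds the number of alternatives that the sample can distinguish. The code is then too large to help in estimating the demand, but too small to contain a tender that fits the sample much better than the true codeword does. Step 3 below is a weighted version of the soft covering argument of information theory [8], [15].

**Theorem 5.1**

For all $n$ and $s$ there is a program in $\mathcal P(s,R)$, with $g=0$ and $C$ a simplex, such that every rule $\hat x$ satisfies

$$\sup_\mu\operatorname{Reg}(\hat x,\mu)\ge\big(1-O(s^{-1/4})\big)\frac{R\sqrt s}{4\sqrt{n+1}}.$$

The supremum may be restricted to laws with independent two-point marginals.

**Proof**

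*Step 1: one component.* Let $\theta$ have the Beta$(a,a)$ law with $a:=n/2+1$, and put

$$u:=\log\frac\theta{1-\theta},\qquad\Lambda(u):=\log\cosh\frac u2,\qquad\delta(u):=\Lambda'(u)=\theta-\tfrac12.$$

We have $0\le\Lambda(u)\le u^2/8$ and $|\delta(u)|\le|u|/4$. The density of $u$ is proportional to $e^{-(n+2)\Lambda(u)}$, so integration by parts gives

$$\mathrm E[u\,\delta(u)]=\frac1{n+2}.$$

The variable $u$ is the difference of the logarithms of two independent Gamma$(a)$ variables. Its second and fourth cumulants are therefore $2\sum_{i\ge0}(a+i)^{-2}$ and $12\sum_{i\ge0}(a+i)^{-4}$. Hence

$$\mathrm Eu^2\le\frac2{a-1/2}=\frac4{n+1},\qquad\mathrm Eu^4=O(n^{-2}).$$

Given $u$, let $S+n/2$ be binomial with parameters $n$ and $\theta$. Then $\mathrm E[S\mid u]=n\delta(u)$ and $\mathrm ES^4=O(n^2)$. Using also that the posterior law of $\theta$ is a beta law, we get

$$\mathrm E[Su]=\frac n{n+2},\qquad\mathrm E[\delta(u)\mid S]=\frac S{2n+2}.\tag{5.1}$$

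The conditional and unconditional probabilities of $S=y$ are

$$p(y\mid u)=p(y\mid0)\,e^{yu-n\Lambda(u)},\qquad p(y)=p(y\mid0)\,e^{\ell(y)},$$

where $\ell(y):=\log\mathrm E\,e^{yu-n\Lambda(u)}$. Jensen's inequality gives $\ell(y)\ge-\frac12$. Moreover, $\ell(y)\le\sup_u(yu-n\Lambda(u))$. This supremum is $n$ times the Kullback–Leibler divergence of the Bernoulli$(\frac12+y/n)$ law from the Bernoulli$(\frac12)$ law, which is at most $4y^2/n$. Consequently,

$$nu^2,\quad n\Lambda(u),\quad Su\quad\text{and}\quad\ell(S)\quad\text{have second moments }O(1).\tag{5.2}$$

*Step 2: the program.* From now on $(u,S)$ consists of $s$ independent copies of this pair. We apply $\delta$ componentwise and sum $\Lambda$ and $\ell$ over the components. Put $T:=s^{3/4}$ and

$$\iota(u,y):=\log\frac{p(y\mid u)}{p(y)}=\langle y,u\rangle-n\Lambda(u)-\ell(y),\qquad I:=\mathrm E\,\iota(u,S)\ge0.$$

Define $R_0^2:=4(s+T)/(n+1)$ and

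$$\mathcal U:=\{v\in\mathbb R^s:\ \|v\|\le R_0,\ \ n\Lambda(v)\le n\mathrm E\Lambda(u)+T\}.$$

By (5.2) and Chebyshev's inequality,

$$\mathrm P(u\notin\mathcal U)=O(s^{-1/2}),\qquad\mathrm P(\iota(u,S)>I+T)=O(s^{-1/2}).\tag{5.3}$$

The *code* consists of $M:=\lceil e^{I+2T}\rceil$ independent copies $u^1,\dots,u^M$ of $u$. Let $\Pi$ be the convex hull of $0$ and of those $u^j$ that lie in $\mathcal U$. Take these points as the columns of $A$, let $C$ be the unit simplex, and let $g=0$. Then $A(C)=\Pi$ lies in the ball of radius $R_0$ about $0$.

Under $\mu_j$, let the components of the demand be independent, with $z_r=\pm R_0$ with probabilities $\frac12\pm\delta(u_r^j)$. On $\Pi$ we have

$$Q_{\mu_j}(\chi)=\tfrac12sR_0-\langle\delta(u^j),\chi\rangle.$$

Choose an index $j_*$ uniformly and draw the sample from $\mu_{j_*}$. Put $u:=u^{j_*}$, and let $S_r+n/2$ count the positive observations in component $r$. Averaged over the code, $(u,S)$ has the law described above.

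The likelihood depends on the sample only through $S$. Let $\bar\delta:=\mathrm E[\delta(u)\mid S,\text{code}]$. For a fixed code, the regret of any rule, averaged over $j_*$, is at least

$$\rho:=\mathrm E\Big[1_{\{u\in\mathcal U\}}\langle\delta(u),u\rangle-\max_{\chi\in\Pi}\langle\bar\delta,\chi\rangle\ \Big|\ \text{code}\Big].$$

Indeed, the tender $0$ is always feasible, and $u$ is feasible if $u\in\mathcal U$.

We estimate $\mathrm E\rho$. Since $\mathrm E\langle\delta(u),u\rangle^2=O(s^2/n^2)$, the Cauchy–Schwarz inequality and (5.3) give

$$\mathrm E\big[1_{\{u\in\mathcal U\}}\langle\delta(u),u\rangle\big]\ge\frac s{n+2}-O(T/n).\tag{5.4}$$

*Step 3: the posterior mean.* Put $e(v,y):=\delta(v)-y/(2n+2)$. By Bayes' formula,

$$\mathrm E\Big\|\bar\delta-\frac S{2n+2}\Big\|=\sum_y\mathrm E\Big\|\frac1M\sum_{j=1}^Mp(y\mid u^j)\,e(u^j,y)\Big\|.$$

For each $y$ the summands are independent, and they have mean zero by (5.1). Also by (5.1),

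$$\zeta^2:=\mathrm E\|e(u,S)\|^2\le\mathrm E\|\delta(u)\|^2=O(s/n).$$

Split each summand according to whether $\iota(u^j,y)>I+T$ or not, and centre the two parts separately; their means cancel. By the triangle inequality and (5.3), the first parts contribute at most

$$2\,\mathrm E\big[\|e(u,S)\|\,1_{\{\iota(u,S)>I+T\}}\big]=O(\zeta s^{-1/4}).$$

In the second parts we have $p(y\mid u^j)\le e^{I+T}p(y)$. By independence and the Cauchy–Schwarz inequality, they contribute at most

$$\sum_y\Big(\frac{e^{I+T}}M\,p(y)\,\mathrm E\big[p(y\mid u^1)\,\|e(u^1,y)\|^2\big]\Big)^{1/2}\le e^{-T/2}\zeta.$$

Since $R_0=O(\sqrt{s/n})$, it follows that

$$\mathrm E\max_{\chi\in\Pi}\langle\bar\delta,\chi\rangle\le\frac1{2n+2}\,\mathrm E\max_{\chi\in\Pi}\langle S,\chi\rangle+O(T/n).\tag{5.5}$$

*Step 4: the best fitting tender.* Let $H:=\max_j\iota(u^j,S)$. Given $j_*$, each $u^j$ with $j\ne j_*$ is independent of $S$, so that $e^{\iota(u^j,S)}$ has mean $1$. Using $t^+\le e^t$, we have

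$$(H-I)^+\le|\iota(u,S)-I|+(\log M-I)+\frac1M\sum_{j\ne j_*}e^{\iota(u^j,S)}.$$

Hence $\mathrm E(H-I)^+=O(T)$ by (5.2).

For $u^j\in\mathcal U$ we have $\langle S,u^j\rangle\le H+\ell(S)+n\mathrm E\Lambda(u)+T$. By (5.1), $I+\mathrm E\ell(S)+n\mathrm E\Lambda(u)=ns/(n+2)$. Therefore

$$\max_{\chi\in\Pi}\langle S,\chi\rangle\le\frac{ns}{n+2}+T+(H-I)^++|\ell(S)-\mathrm E\ell(S)|.$$

The right side is nonnegative, so the vertex $0$ is covered as well. Its mean is $ns/(n+2)+O(T)$. Combining this with (5.4) and (5.5), we obtain

$$\mathrm E\rho\ge\frac s{n+2}\Big(1-\frac n{2n+2}\Big)-O(T/n)=\big(1-O(s^{-1/4})\big)\frac s{2n+2}.$$

Fix a code with $\rho\ge\mathrm E\rho$, and multiply all tenders and demands by $R/R_0$. The regret is multiplied by the same factor. Since $R_0=2\sqrt{s(1+s^{-1/4})/(n+1)}$, the assertion follows. •

**Theorem 5.2**

For all $n$ and $s$ and every blind estimator $G$, there are a program in $\mathcal P(s,R)$, with $g$ linear and $C$ a simplex, and a law $\mu$ with independent two-point marginals, such that every plug-in rule for $G$ satisfies

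$$\operatorname{Reg}(\hat x_G,\mu)\ge\big(1-O(s^{-1/4})\big)\frac{R\sqrt s}{2(\sqrt n+1)}.$$

**Proof**

Put $\gamma:=\sqrt s/(2(\sqrt n+1))$ and $\varepsilon:=s^{-1/4}$. We may assume $\varepsilon<\frac12$. Let the components of the demand be independent, with $z_r=-B$ with probability $p_r$ and $z_r=B$ otherwise.

*Step 1: choice of the centre.* There are $2^{ns}$ possible samples $\omega$. They produce $s2^{ns}$ distribution functions $G_r^\omega$, each of total variation one. The number of disjoint closed intervals of length $2R$ in $(-B,B)$ tends to infinity with $B$. For large $B$, one of them, say $[c_0-R,c_0+R]$, therefore satisfies

$$\sum_r\big(G_r^\omega(c_0+R)-G_r^\omega(c_0-R)\big)\le\varepsilon^2\gamma\quad\text{for all }\omega.\tag{5.6}$$

Put $c:=(c_0,\dots,c_0)$ and $\hat p_r^\omega:=G_r^\omega(c_0)$.

*Step 2: choice of $p$.* Give the $p_r$ independent Beta$(\sqrt n/2,\sqrt n/2)$ priors, as in Hodges and Lehmann [9]. If $Y_r$ counts the negative observations in component $r$, the posterior mean of $p_r$ is $\bar p_r=(Y_r+\sqrt n/2)/(n+\sqrt n)$.

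The variables $(p_r-\bar p_r)^2$ are independent with mean $\gamma^2/s$. Their second moments are $O(n^{-2})$, because $|\bar p_r-Y_r/n|\le1/(2\sqrt n)$. Let $e$ be a unit vector, depending on the sample, of which $\hat p-\bar p$ is a multiple. Then

$$\|p-\hat p\|^2\ge\|p-\bar p\|^2-\langle p-\bar p,e\rangle^2.$$

Given the sample, the $p_r$ are independent with variances at most $1/(4n)$. Hence $\mathrm E\langle p-\bar p,e\rangle^2\le1/(4n)$, and

$$\mathrm E\big(\gamma^2-\|p-\hat p\|^2\big)^+=O(\sqrt s/n)=O(\varepsilon^2\gamma^2).$$

By Markov's inequality and Fubini's theorem, there is a fixed $p$ for which the set

$$\Omega:=\{\omega:\|p-\hat p^\omega\|\ge(1-\varepsilon)\gamma\}$$

has probability $1-O(\varepsilon)$. This $p$ defines $\mu$.

*Step 3: the program.* Let $C$ be the unit simplex with one vertex $x^0$ and one further vertex $x^\omega$ for each $\omega\in\Omega$. Put $v^\omega:=(p-\hat p^\omega)/\|p-\hat p^\omega\|$, and define the linear maps $A$ and $g$ by

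$$Ax^0=c,\qquad g(x^0)=0,$$

$$Ax^\omega=c+Rv^\omega,\qquad g(x^\omega)=(1-2\varepsilon)\gamma R-R\sum_r(p_r-\tfrac12)v_r^\omega.$$

Let $\alpha(x)$ be the total weight of the vertices $x^\omega$ in $x\in C$, so that $\|Ax-c\|\le R\alpha(x)$. Since $F_r=p_r$ on $[c_0-R,c_0+R]$, formula (2.2) gives

$$J_\mu(x)-J_\mu(x^0)=(1-2\varepsilon)\gamma R\,\alpha(x).\tag{5.7}$$

In particular, $x^0$ is optimal.

Suppose that $\omega\in\Omega$ is observed. By (5.6), the difference $J_G(x)-J_G(x^0)$ is within $\varepsilon^2\gamma R$ of

$$(1-2\varepsilon)\gamma R\,\alpha(x)-\langle p-\hat p^\omega,Ax-c\rangle.$$

Put $D:=\|p-\hat p^\omega\|-(1-2\varepsilon)\gamma\ge\varepsilon\gamma$. The displayed expression is at least $-RD\,\alpha(x)$, and it equals $-RD$ at $x^\omega$. Every minimizer of $J_G$ therefore has

$$\alpha\ge1-2\varepsilon^2\gamma/D\ge1-2\varepsilon.$$

By (5.7), the regret is at least $\mathrm P(\Omega)(1-2\varepsilon)^2\gamma R$. •

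**Remark 5.3**

Theorem 5.2 also holds for kernel estimates whose kernel and nonrandom bandwidth are chosen with full knowledge of the program. Carry out Steps 2 and 3 with $c_0=0$ and $\hat p_r=Y_r/n$. The resulting program does not depend on $B$. As $B\to\infty$, the estimate $\hat F_r$ tends to $Y_r/n$ uniformly on $[-R,R]$, and this replaces (5.6).

**Remark 5.4**

Coupling between the components is necessary for the constant $\frac14$. Let $A$ be the identity, $C$ a box, $g$ separable and $\hat\chi$ the empirical solution. We use the usual newsvendor computation (cf. [3], [4]).

Let $f_r$ be the right derivative of the $r$-th summand of $J_\mu$, and let $\chi$ be optimal. The excess cost in component $r$ is the integral of $|f_r|$ between $\chi_r$ and $\hat\chi_r$. A point $t$ can lie strictly between them only if $\mathcal F_{n,r}(t)$ deviates from $F_r(t)$ by at least $|f_r(t)|$, in a direction determined by $t$. The side lengths of $C$ add up to at most $2R\sqrt s$. Hence the regret is at most

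$$2R\sqrt s\ \sup_{p\in[0,1],\,y>0}\ y\,\mathrm P\big(\mathrm{Bin}(n,p)/n-p\ge y\big).$$

Apply Chebyshev's inequality when $y\sqrt n$ is large or $p(1-p)$ is small, and the Berry–Esseen theorem otherwise. The bound becomes $(c_*+o(1))R\sqrt{s/n}$ as $n\to\infty$, where

$$c_*=\max_{y>0}\,y\,\mathrm P(N\ge y)\approx0.17.$$

**Remark 5.5**

The extremal programs above may have exponentially many variables, and we have not computed $K$. The extremal demands have a gap in their support, like the demand in Example 3.2 of [6]. Thus the lower bounds describe the class $\mathcal P(s,R)$ for large $s$. They do not say that the ramp halves the regret of a given dispatch model. The exact constant for fixed $s$, or for coupled programs whose tenders are confined to a box, is not determined here.

## 6 Numerical treatment and examples

Without truncation, and with the slopes of Theorem 4.1, the ramp adds the term

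$$\frac{\sigma_n\|w\|}{2R}\,\|\chi-c\|^2$$

to the kernel-smoothed objective of [6, Section 5]. The constraints are unchanged. For differentiable $g$ and the piecewise polynomial kernels used there, the objective remains convex and continuously differentiable, and it can still be evaluated without numerical integration. For a fixed kernel and $b=o(R/\sqrt{ns})$, the bias $\beta$ is negligible uniformly in $\mu$, so this smooth program attains the constant $\frac14$ on $\mathcal P(s,R)$.

In power dispatch, a natural centre $c$ is the predicted load curve. Suppose that some optimal tender satisfies $|\chi_r-c_r|\le B_r$ for all $r$. Then (4.3) with $\kappa_r=\sigma_n/B_r$ gives

$$\operatorname{Reg}(\hat x,\mu)\le\tfrac12\sigma_n\sum_rw_rB_r+\beta.$$

For the sample size $n=436$ of [6], the factor $\frac12\sigma_n$ is below $0.012$, whatever the dependence between the hours of a day.

For the aircraft allocation problem in [6], the reported optimal tenders lie in the five demand intervals. Taking their midpoints as $c_r$ and their half-lengths as $B_r$ gives $\sum_rw_rB_r=2755$. With $n=400$ and $b=0$, the expected regret is then below $35$, against a reported optimal value of $1824.7$. These figures are evaluations of the bound, not simulation results.
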